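# An elementary proof of Liesen's convergence bounds for GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liesen bounded the residual norms of full GMRES in terms of the largest gaps in the spectra of two unitary Hessenberg matrices. We give a short, self-contained proof of both bounds under his assumptions: the arithmetic is exact, and the iteration terminates, but not before step two. The coefficient matrix may be singular. The proof uses neither GMRES-equivalent matrices nor polynomial approximation. Its one essential step is the Cauchy–Schwarz inequality for an explicit pair of vectors. It yields the factor $2\gamma^{-n}$ in place of the original $4/(\gamma^n-1)$, where $\gamma>1$ is determined by the gap.

**Key words.** GMRES method, convergence bounds, unitary Hessenberg matrices, spectral gaps

**AMS Subject Classifications.** 65F10, 15A60, 15B10

## 1 Introduction

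Let the GMRES method of Saad and Schultz [10] be applied to

$$A\hat x=b,\qquad A\in\mathbf C^{N\times N},\quad b\in\mathbf C^N, \tag{1.1}$$

and suppose that it terminates at a step $d\ge2$. Liesen associated with this run two decompositions, $H=QR$ and $\hat H=\hat R\hat Q$, of $d\times d$ Hessenberg matrices. His main result ([7, Theorem 5.8], published as [8, Theorem 4.6]) states that for $n=1,\dots,d$ the residuals satisfy

$$\frac{\|r_n\|}{\|r_0\|}\le \frac{4\,\kappa(R)}{\gamma^n-1}
\qquad\text{and}\qquad
\frac{\|r_n\|}{\|r_0\|}\le \frac{4}{\hat\gamma^n-1}. \tag{1.2}$$

Here $\gamma=1/\cos(\phi/4)$ and $\hat\gamma=1/\cos(\hat\phi/4)$, and $\phi$, $\hat\phi$ are the largest gaps in the spectra of $Q$, $\hat Q$.

This note proves (1.2) directly. Both bounds follow from one lemma on the decay of the first row of a unitary Hessenberg matrix $U$. The gap enters that lemma only through the single number $\|I+U\|$.

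Section 2 defines the quantities in (1.2), and Section 3 discusses earlier work. The lemma is proved in Section 4 and the bounds in Section 5. No result from Section 3 is used in the proofs.

All arithmetic is exact. We write $\langle x,y\rangle:=y^Hx$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. We put $\kappa(M):=\|M\|\|M^{-1}\|$, with $\kappa(M):=\infty$ for singular $M$. In $\mathbf C^d$, let $E_k:=\operatorname{span}\{e_1,\dots,e_k\}$, and let $P_k$ be the orthogonal projector that sets the first $k$ entries of a vector to zero. In particular, $E_0=\{0\}$ and $P_0=I$.

## 2 The GMRES residuals in coordinates

In this section we recall the setting of [7] and check that the quantities in (1.2) are well defined.

Given an initial guess $x_0$, put $r_0:=b-Ax_0$ and $K_n:=\operatorname{span}\{r_0,Ar_0,\dots,A^{n-1}r_0\}$. The $n$th GMRES residual $r_n$ is the shortest vector in $r_0+AK_n$.

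**General assumptions.** We assume that $d:=\dim AK_N\ge2$ and $r_0\in AK_d$.

The spaces $AK_n$ are the Krylov spaces generated by $Ar_0$. They gain one dimension per step until they become invariant under $A$, which happens at $n=d$. Let $W=[w_1,\dots,w_d]$ have orthonormal columns such that $w_1,\dots,w_n$ span $AK_n$ for each $n\le d$. Then

$$AW=WH,\qquad r_0=Wh,\qquad h=[\eta_1,\dots,\eta_d]^T,$$

where $H$ is upper Hessenberg with nonzero subdiagonal. Since $WE_n=AK_n$ and $WHh=Ar_0\in AK_1$, we have

$$\|r_n\|=\|P_nh\|\qquad\text{and}\qquad Hh\in E_1. \tag{2.1}$$

The invariant space $AK_d$ contains $r_0$, and hence $K_d$. Thus $A$ maps $AK_d$ onto itself, and $H$ is nonsingular. Also $\eta_d\ne0$, for otherwise $K_d=\operatorname{span}\{r_0\}+AK_{d-1}$ would have dimension $d-1<\dim AK_d$. We can therefore define the nonsingular matrix

$$\hat H:=\begin{bmatrix}0&\cdots&0&1/\eta_d\\ 1&&&-\eta_1/\eta_d\\ &\ddots&&\vdots\\ &&1&-\eta_{d-1}/\eta_d\end{bmatrix},
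\qquad\text{which satisfies}\quad \hat Hh=e_1. \tag{2.2}$$

Fix any decompositions

$$H=QR,\qquad \hat H=\hat R\hat Q, \tag{2.3}$$

with $Q,\hat Q$ unitary and $R,\hat R$ upper triangular. Then $Q=HR^{-1}$ and $\hat Q=\hat R^{-1}\hat H$ are upper Hessenberg.

**Definition 2.1** *Let a unitary matrix have the eigenvalues $e^{i\beta_j}$, where $0\le\beta_1\le\dots\le\beta_d<2\pi$, and put $\beta_{d+1}:=\beta_1+2\pi$. Its largest gap is $\max_j(\beta_{j+1}-\beta_j)$.*

Neither $H$ nor $\hat H$ is upper triangular, so neither $Q$ nor $\hat Q$ is a multiple of $I$. Their largest gaps thus lie strictly between $0$ and $2\pi$.

## 3 A review of earlier work

The proof of (1.2) in [7] has three stages.

1. Extending work of Greenbaum and Strakoš [6], it characterizes the matrices that generate the same spaces $AK_n$ as $A$ (Lemma 4.1, Theorem 4.3 and Corollary 4.4 there).
2. It applies the polynomial bound for GMRES to two such matrices, which leads to a min-max problem on a circular arc (Theorem 5.3 and Lemma 5.5 there).
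3. It constructs polynomials from a conformal map and Fejér points, and estimates them by trigonometric product identities (Lemma 5.7 there).

Classical approximation theory can shorten the third stage. If $T_n$ is the Chebyshev polynomial, then $2\gamma^{-n}e^{in\alpha/2}T_n(\gamma\cos(\alpha/2))$ is a polynomial in $e^{i\alpha}$ of degree $n$ with constant term one. Its modulus is at most $2\gamma^{-n}$ for $\phi/2\le\alpha\le2\pi-\phi/2$. We therefore do not claim the constant $2$ below as new. For the extremal polynomials of an arc, see Thiran and Detaille [12]. This variant is the shortest proof that we can assemble from the literature. It still reduces GMRES to an approximation problem and then solves that problem, whereas our argument needs none of the three stages.

Later work has concentrated on the unitary matrices themselves. Duintjer Tebbens, Meurant, Sadok and Strakoš [5] describe those that produce prescribed residual norms. Carpentieri [4] takes (1.2) from [8], determines the scalings in (2.3) that maximize the gaps, and represents the optimal gaps by Jacobi matrices. Our proof covers every scaling.

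The orthogonality relations of Section 4 are known in another language. GMRES residuals of a unitary matrix correspond to reversed Szegő polynomials; see, e.g., [1]. Separating these by parity and multiplying by negative powers of the variable is the idea behind the CMV basis of Cantero, Moral and Velázquez [3]. That basis has precursors in Bunse-Gerstner and Elsner [2] and Watkins [13], and is surveyed in [11]. Spectral gaps have also been related to recurrence coefficients through positive chain sequences [9]. What we add is a choice of weights for which one inequality collapses to the desired bound. We are not aware of an earlier proof of (1.2) along these lines.

## 4 Unitary Hessenberg matrices

The following lemma contains all the work.

**Lemma 4.1** *Let $U\in\mathbf C^{d\times d}$ be unitary and upper Hessenberg with largest gap $\phi<2\pi$, and put $\gamma:=1/\cos(\phi/4)$. If $Uv\in E_1$, then*

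$$\|P_nv\|\le2\gamma^{-n}\|v\|\qquad\text{for } n=1,\dots,d.$$

*Proof.* Multiplying $U$ by a scalar of modulus one, we may assume that the gap is centered at $1$. Each eigenvalue $e^{i\alpha}$ then satisfies $|1+e^{i\alpha}|=2|\cos(\alpha/2)|\le2\cos(\phi/4)$. As $U$ is normal, $\gamma\|I+U\|\le2$. By the Cauchy–Schwarz inequality,

$$\gamma\,|\langle x+Ux,\,y\rangle|\le2\|x\|\|y\|\le\|x\|^2+\|y\|^2\qquad\text{for all }x,y. \tag{4.1}$$

Since $v-P_kv\in E_k$ and $U$ is Hessenberg, $UP_kv=Uv-U(v-P_kv)$ lies in $E_{k+1}$. Hence $U^mP_kv\in E_{k+m}$ for $1\le m\le d-k$, and so

$$U^mP_kv\perp P_lv\qquad\text{whenever }1\le m\le l-k. \tag{4.2}$$

Put $z_k:=\gamma^kP_kv$ for $0\le k<n$ and $z_n:=\tfrac12\gamma^nP_nv$. Define $x$ and $y$ by the following sums, which stop at subscript $n$:

$$\begin{aligned}
x&:=z_0+U^{-1}z_2+U^{-2}z_4+\cdots,\\
y&:=z_1+U^{-1}z_3+U^{-2}z_5+\cdots,\\
\text{so that}\quad Ux&=Uz_0+z_2+U^{-1}z_4+U^{-2}z_6+\cdots.
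\end{aligned}$$

Expand $\langle x,x\rangle$, $\langle y,y\rangle$, $\langle x,y\rangle$ and $\langle Ux,y\rangle$. Whenever a term $U^{-i}z_k$ is paired with a term $U^{-i-m}z_l$, $m\ge1$, we have $l-k\ge2m-1\ge m$. These two terms are orthogonal by (4.2). Only pairs with equal powers of $U$ remain, and therefore

$$\|x\|^2+\|y\|^2=\sum_{k=0}^n\|z_k\|^2,\qquad
\langle x+Ux,\,y\rangle=\sum_{k=1}^n\langle z_{k-1},z_k\rangle. \tag{4.3}$$

Here we used that $\langle P_{k-1}v,P_kv\rangle=\|P_kv\|^2$ is real. The same identity shows that $\gamma\langle z_{k-1},z_k\rangle$ equals $\|z_k\|^2$ for $k<n$, and $2\|z_n\|^2$ for $k=n$. Thus (4.1) reads

$$\sum_{k=1}^{n}\|z_k\|^2+\|z_n\|^2\le\sum_{k=0}^n\|z_k\|^2 .$$

This says that $\|z_n\|\le\|z_0\|$, which is the assertion. □

## 5 The bounds on GMRES residual norms

Two applications of Lemma 4.1 now give Liesen's theorem.

**Theorem 5.1** *Suppose that (1.1) and $x_0$ satisfy $d:=\dim AK_N\ge2$ and $r_0\in AK_d$. Let $Q$, $R$, $\hat Q$ come from any decompositions (2.3), and let $\phi$, $\hat\phi$ be the largest gaps of $Q$, $\hat Q$. Put $\gamma:=1/\cos(\phi/4)$ and $\hat\gamma:=1/\cos(\hat\phi/4)$. Then for $n=1,\dots,d$,*

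$$\frac{\|r_n\|}{\|r_0\|}\le\frac{2\,\kappa(R)}{\gamma^n}\le\frac{4\,\kappa(R)}{\gamma^n-1} \tag{5.1}$$

*and*

$$\frac{\|r_n\|}{\|r_0\|}\le\frac{2}{\hat\gamma^n}\le\frac{4}{\hat\gamma^n-1}. \tag{5.2}$$

*Moreover, $\kappa(R)\le\kappa(A)$, and the two are equal when $d=N$.*

*Proof.* The right-hand inequalities in (5.1) and (5.2) hold because $\gamma,\hat\gamma>1$. Recall that $\|r_n\|=\|P_nh\|$ and $\|r_0\|=\|h\|$.

By (2.2), $\hat Qh=\hat R^{-1}e_1\in E_1$. Lemma 4.1 with $U=\hat Q$ and $v=h$ gives (5.2).

By (2.1), $Q(Rh)\in E_1$, so the lemma also applies with $U=Q$ and $v=Rh$. Since $R^{-1}$ maps $E_n$ into itself, $P_nR^{-1}=P_nR^{-1}P_n$. Hence

$$\|P_nh\|=\|P_nR^{-1}P_nRh\|\le\|R^{-1}\|\cdot2\gamma^{-n}\|Rh\|\le2\kappa(R)\gamma^{-n}\|h\|,$$

which gives (5.1).

Finally, $\|Ru\|=\|AWu\|$ and $\|u\|=\|Wu\|$ for all $u\in\mathbf C^d$. The singular values of $R$ therefore lie between the extreme singular values of $A$, and $\kappa(R)\le\kappa(A)$. If $d=N$, then $W$ is unitary and $A=WQRW^H$ has the same singular values as $R$. □

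**Remark 5.2** No smaller absolute constant can replace $2$ in (5.1) or (5.2). Let $A$ be the plane rotation through $\beta\in(0,\pi/2)$ and let $r_0=e_1$. Then $d=2$, $\|r_1\|=\sin\beta$, and $H$ is unitary with eigenvalues $e^{\pm i\beta}$. Since $H\hat H^{-1}=H[h,e_1]$ is upper triangular, we may take $Q=\hat Q=H$ and $R=I$. Then $\gamma=\hat\gamma=1/\sin(\beta/2)$, and $\gamma\|r_1\|=2\cos(\beta/2)$ tends to $2$ as $\beta\to0$.

**Remark 5.3** The identities (4.3) hold whenever each $z_k$ is a real multiple of $P_kv$. For $n<d$, take $U=\hat Q$, rotated as in the proof of Lemma 4.1, with $v=h$ and $z_k=P_kh/\|r_k\|$. Then (4.1) becomes

$$\sum_{k=1}^n\frac{\|r_k\|}{\|r_{k-1}\|}\le(n+1)\cos\frac{\hat\phi}{4}.$$

So the gap also controls the arithmetic mean of the reduction factors of the individual steps.

## 6 Conclusions

Under Liesen's assumptions, both of his bounds follow from the norm estimate (4.1), the orthogonality relation (4.2) and one cancellation. The spectral theorem is used once, to bound $\|I+U\|$. Singular matrices and the case $d<N$ need no separate treatment.

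## References

[1] B. Beckermann, C. Mertens, and R. Vandebril. On a fast Arnoldi method for BML matrices. arXiv:1702.00671, 2017.

[2] A. Bunse-Gerstner and L. Elsner. Schur parameter pencils for the solution of the unitary eigenproblem. *Linear Algebra Appl.*, 154–156:741–778, 1991.

[3] M. J. Cantero, L. Moral, and L. Velázquez. Five-diagonal matrices and zeros of orthogonal polynomials on the unit circle. *Linear Algebra Appl.*, 362:29–56, 2003.

[4] B. Carpentieri. Optimality and information limits of Liesen's spectral-gap bounds for GMRES. arXiv:2612.14097, 2026.

[5] J. Duintjer Tebbens, G. Meurant, H. Sadok, and Z. Strakoš. On investigating GMRES convergence using unitary matrices. *Linear Algebra Appl.*, 450:83–107, 2014.

[6] A. Greenbaum and Z. Strakoš. Matrices that generate the same Krylov residual spaces. In *Recent Advances in Iterative Methods*, IMA Vol. Math. Appl. 60. Springer, New York, 1994.

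[7] J. Liesen. Computable convergence bounds for GMRES. Preprint, Universität Bielefeld, May 27, 1998.

[8] J. Liesen. Computable convergence bounds for GMRES. *SIAM J. Matrix Anal. Appl.*, 21:882–903, 2000.

[9] A. Martínez-Finkelshtein, A. Sri Ranga, and D. O. Veronese. Extreme zeros in a sequence of para-orthogonal polynomials and bounds for the support of the measure. arXiv:1505.07788, 2015.

[10] Y. Saad and M. H. Schultz. GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM J. Sci. Stat. Comput.*, 7:856–869, 1986.

[11] B. Simon. CMV matrices: Five years after. *J. Comput. Appl. Math.*, 208:120–154, 2007.

[12] J.-P. Thiran and C. Detaille. Chebyshev polynomials on circular arcs in the complex plane. In *Progress in Approximation Theory*, pages 771–786. Academic Press, Boston, 1991.

[13] D. S. Watkins. Some perspectives on the eigenvalue problem. *SIAM Rev.*, 35:430–471, 1993.
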